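# Order Two at Generic Folds, from Most Starting Points, for a Newton-like Quadrature Method in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Newton-like methods based on quadrature formulae are usually analyzed at solutions where the derivative is invertible. We ask whether any of them stays fast at a singular solution. At a fold of a $C^5$ system with finitely many unknowns, every rule with nonnegative weights and nodes in $[0,1]$ converges only linearly from most nearby starting points, except the right endpoint rule. For almost every choice of the second and third derivatives at the fold, this rule has exact order two. The conclusion holds for all starting points in a ball of small radius $r$, apart from a fraction $r^\kappa$ of them. The method uses one residual per step and needs no rank decision, parameter or correcting step. The proof controls the distribution of the iterates, because they need not stay in a cone around the null space. Examples show that genericity cannot be dropped and that convergence need not be Q-quadratic. Complementary results for starting points in a cone are proved in Banach spaces.

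**Keywords:** quadrature formula; singular solution; fold; convergence order; Banach space

**MSC:** 47J25; 49M15; 65H10; 65J15

## 1. Introduction

Singular solutions arise when a model is solved at a critical value of a parameter, for instance at a turning point of a solution branch. Let $B_1,B_2$ be real Banach spaces, let $D\subset B_1$ be open, and let $F:D\to B_2$ be smooth. We seek a solution $x^*$ of

$$F(x)=0. \tag{1}$$

Regmi, Argyros, Deep and Rathour [1] analyze the method

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-\Big[\sum_{j=1}^k b_jF'\big(x_n+a_j(y_n-x_n)\big)\Big]^{-1}F(x_n), \tag{2}$$

where $a_j\in[0,1]$, $b_j\ge0$ and $\sum b_j=1$. Their local theory assumes that $F'(x^*)$ is invertible. Put $m=\sum b_ja_j$. Newton's method is the case $m=0$, and $m=1/2$ gives the third-order methods of Frontini and Sormani [2]. The only member with $m=1$ is the *endpoint method*

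$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-F'(y_n)^{-1}F(x_n), \tag{3}$$

which appears in Examples 2 and 3 of [1]. At a regular solution it converges quadratically, so its second Jacobian seems wasted.

However, consider $F(u,v)=\big(\tfrac12(u^2+v^2),\,v\big)$, whose derivative is singular at the solution $0$. Newton's method converges linearly. The method (3) reaches the solution in one step from every point with $u\ne0$. This raises a question: *is there a quadrature rule for which (2) keeps order two at a typical singular solution?*

For Newton's method, linear convergence with ratio $1/2$ is classical under a regularity condition on $F''(x^*)$. It holds in a cone around the null space [3] and, in finite dimensions, on a set of density one [4]. Decker and Kelley [5] and Kelley and Suresh [6] recover fast convergence by interleaving doubled, or nearly doubled, steps with ordinary Newton steps; see also the survey [7]. The ordinary steps cost further residuals and serve to return the iterate to the cone.

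Tensor methods reach two-step or three-step order $3/2$ when the rank defect is one [8]. Lee, Li and Zhi [9] obtain quadratic convergence using a rank tolerance and second-derivative information. Other recent approaches use Anderson acceleration [10] or a homotopy [11]. For scalar equations, the idea of sampling the derivative at a point adapted to the multiplicity is known [12]. We know of no result on the order of (3) at singular solutions of systems.

We prove the following for $F$ of class $C^5$.

1. At a solution with a 2-regular null direction, each rule with $m<1$ converges linearly, with ratio $(1-m)/(2-m)$, from a small cone. In finite dimensions it does so from a set of density one (Theorem 1).
2. At a fold in Banach space, the method (3) is Q-quadratic in a small cone if a spectral condition holds (Theorem 2).
3. At almost every fold in finite dimensions, the method (3) has exact order two from all nearby starting points, apart from a polynomially small fraction (Proposition 1 and Theorem 3). No spectral condition is needed. This is the main result.

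The difficulty in the third statement is that, to leading order, the direction of the error follows a rational map. This map may repel the null direction and drive the iterates towards the set where $F'$ is singular. We show that the logarithm of the density of the iterates grows by a factor of at most $3.8$ in two steps, while the logarithm of the error grows by a factor of about $4$. Volume estimates through Jacobians of iterated maps are familiar in complex dynamics [13]. Here the required estimate comes from the multilinearity of a determinant in the Taylor coefficients of $F$.

Sections 2 and 3 treat convergence with and without an invariant cone. Section 4 contains the examples, and Section 5 the concluding remarks.

## 2. Convergence I: Inside a Cone

We take $x^*=0$ and identify homogeneous polynomials with their symmetric multilinear forms. The letter $C$ denotes positive constants, and $a\asymp b$ means $C^{-1}b\le a\le Cb$. The method (2) is invariant under linear changes of coordinates in $B_1$ and $B_2$.

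Suppose:

**(E₁)** $F$ is of class $C^5$ near $0$, and $F(0)=0$.

**(E₂)** The null space $N$ of $F'(0)$ has a closed complement $V$. The range of $F'(0)$ is closed and has a closed complement $Y$.

Write $x=(u,v)\in N\times V$ and identify the range with $V$ through $F'(0)$. Then $F=(f,g)$ takes values in $Y\times V$, and

$$f(x)=\tfrac12Q(x)+O(\|x\|^3),\qquad g(x)=v+O(\|x\|^2),$$

with $Q$ quadratic. Let $Q_x$ be the restriction of $Q(x,\cdot)$ to $N$. The last condition is 2-regularity in a null direction.

**(E₃)** There is $\phi\in N\setminus\{0\}$ such that $Q_\phi:N\to Y$ is invertible.

Define

$$F_r(\xi)=\big(r^{-2}f(r\xi),\,r^{-1}g(r\xi)\big),\qquad F_0(u,v)=\big(\tfrac12Q((u,v)),\,v\big). \tag{4}$$

One step of (2) for $F$ from $r\xi$ gives $r$ times the result of one step for $F_r$ from $\xi$. Moreover, $F_r=F_0+O(r)$ in $C^1$ on bounded sets.

In the first result the rule may change from step to step. Let $m_n<1$ be the value of $m$ at step $n$, and set

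$$\lambda_n=\frac{1-m_n}{2-m_n},\qquad \pi_0=1,\qquad \pi_{n+1}=\lambda_n\pi_n.$$

**Theorem 1.** *Suppose that (E₁)–(E₃) hold and $\sum\pi_n/\lambda_n<\infty$. There is $\sigma>0$ with the following property. If $x_0=r\xi_0$, $0<r\le\sigma$ and $\|\xi_0-\phi\|\le\sigma$, then the iterates (2) are well defined and $x_n/\pi_n$ converges to a nonzero element of $N$. In finite dimensions, the same conclusion holds on a set of starting points of Lebesgue density one at $0$.*

**Proof.** Consider a step for $F_0$ from $\xi=(u,v)$ near $\phi$. The operator $F_0'(\xi)$ is block triangular, with diagonal blocks $Q_\xi$ and $I$. The Newton point is $\eta=\frac12Q_\xi^{-1}Q(\xi)\in N$. Since $F_0'$ is affine, the averaged derivative is $F_0'(z)$, where

$$z=(1-m)\xi+m\eta=(1-m/2)u+O(\|v\|).$$

The new point therefore lies in $N$ and equals

$$Q_z^{-1}\big(Q(z,\xi)-\tfrac12Q(\xi)\big)=\frac{1-m}{2}\,Q_z^{-1}Q(\xi)=\frac{1-m}{2-m}\big(u+O(\|v\|)\big). \tag{5}$$

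Replacing $F_0$ by $F_r$ changes this point by $O(r)$. These estimates are uniform in the rule.

Write $x_n=r\pi_n\xi_n$ and $\xi_n=(\bar u_n,\bar v_n)$. As long as $\xi_n$ lies in a fixed small ball around $\phi$, we obtain

$$\|\bar v_{n+1}\|\le Cr\pi_n/\lambda_n,\qquad \|\bar u_{n+1}-\bar u_n\|\le C\|\bar v_n\|+Cr\pi_n/\lambda_n.$$

The sum of all increments of $\xi_n$ is thus $O(\sigma)$. For small $\sigma$, the sequence stays in the ball and converges to a point of $N$ close to $\phi$.

In finite dimensions, consider those $\xi$ for which $Q_\xi$ and $Q_z$ are invertible and $Q_z^{-1}Q(\xi)$ satisfies (E₃), where $m=m_0$. They form the complement of a proper algebraic set, because $\phi$ is among them. Near each such direction, and for small $r$, the first part applies from $x_1$ onwards. Exhausting these directions by compact sets gives density one. $\square$

**Remark 1.**

(a) A fixed rule with $m<1$ satisfies the summability condition and has exact ratio $(1-m)/(2-m)$. For the midpoint rule the ratio is $1/3$.

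(b) Use the single node $1-2^{-1-2^n}$ at step $n$. Then $\pi_n\le2^{1-n-2^n}$ and $\pi_n/\lambda_n\le5\cdot2^{-n}$. Hence $\|x_n\|=O(2^{-2^n})$ from the starting points of Theorem 1, whatever the dimension of $N$. Stopping just short of the ideal step in order to remain in the cone is the device of [6].

From now on we study the unmodified method (3). Suppose:

**(H₁)** The solution is a *fold*: $N=\mathbb R\phi$, the range of $F'(0)$ is the kernel of a continuous functional $\psi$, and $\psi F''(0)[\phi,\phi]\neq0$.

Normalize the last number to $1$. Choose $V=\ker\psi F''(0)[\phi,\cdot]$ and $Y=\mathbb R\,F''(0)[\phi,\phi]$. Both spaces then become $\mathbb R\times V$, with $\phi=(1,0)$, and

$$F(x)=\Big(\tfrac12Q(x)+\tfrac16c(x)+O(\|x\|^4),\ \ v-\beta(x)+O(\|x\|^3)\Big),\qquad Q(x)=u^2+q(v). \tag{6}$$

Here $q$ is a quadratic form, $c$ is a cubic form, and $\beta$ is a $V$-valued quadratic map with $\beta(\phi)=0$.

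For $uQ(x)\ne0$ set

$$\tau=\frac{Q(x)}{2u},\qquad e=x-\tau\phi,\qquad H(x)=\Big(\frac{c(e)+\tau^3c(\phi)}{6\tau},\ \beta(e)\Big). \tag{7}$$

Then $Q(e)=\tau^2$, and $H$ is homogeneous of degree two. Its first component can also be written as

$$\frac{c(x)}{6\tau}-\frac{c(x,x,\phi)}2+\frac{\tau\, c(x,\phi,\phi)}2. \tag{8}$$

Let $\Psi$ denote the map $x_n\mapsto x_{n+1}$ in (3).

**Lemma 1.** *Suppose that (E₁) and (H₁) hold. There is $p_0\ge1$ with the following property. If $0<\delta\le1/2$, $|u|\ge\delta\|x\|$, $|Q(x)|\ge\delta\|x\|^2$ and $0<\|x\|\le\delta^{p_0}$, then $\Psi$ is defined near $x$ and*

$$\|\Psi(x)-H(x)\|\le\delta^{-p_0}\|x\|^3,\qquad \|\Psi'(x)-H'(x)\|\le\delta^{-p_0}\|x\|^2.$$

**Proof.** The first components of $F_r(\xi)$ and $F_r'(\xi)$ are

$$\int_0^1(1-\theta)f''(\theta r\xi)[\xi,\xi]\,d\theta\quad\text{and}\quad\int_0^1f''(\theta r\xi)[\xi,\cdot]\,d\theta,$$

and similar formulae hold for the second components. Thus both maps are $C^3$ in $(r,\xi)$. While $r$ and $r\|\xi\|$ are small, their derivatives up to order three are $O((1+\|\xi\|)^5)$.

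Let $\xi=(u,v)$ be a unit vector with $|u|,|Q(\xi)|\ge\delta$, and compute $\tau,e$ at $\xi$. Then $\delta/C\le|\tau|\le C/\delta$. The Newton point for $F_0$ is $\tau\phi$, and $F_0'(\tau\phi)=\operatorname{diag}(\tau,I)$. Both $F_0'(\xi)$ and $F_0'(\tau\phi)$ have inverses of norm at most $C/\delta$.

Let $0\le r\le\delta^{p_0}$ with $p_0$ large. By the Banach lemma, the Newton point for $F_r$ is $\eta=\tau\phi+O(r\delta^{-2})$, and the inverses of $F_r'(\xi)$ and $F_r'(\eta)$ also have norm at most $C/\delta$. The new point

$$\Sigma(r,\xi)=F_r'(\eta)^{-1}\big(F_r'(\eta)\xi-F_r(\xi)\big)$$

is therefore $C^3$, with derivatives bounded by a fixed power of $1/\delta$.

We expand it at $r=0$. The first component of the Newton equation gives

$$Q(\xi,\eta)-\tfrac12Q(\xi)=r\big[\tfrac13c(\xi)-\tfrac12c(\xi,\xi,\eta)\big]+O(r^2).$$

Hence the first component of $F_r'(\eta)\xi-F_r(\xi)$ is

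$$r\big[\tfrac16c(\xi)-\tfrac12c(\xi,\xi,\eta)+\tfrac12c(\xi,\eta,\eta)\big]+O(r^2)=\tfrac r6\big[c(e)+\tau^3c(\phi)\big]+O(r^2).$$

Since $\beta(\phi)=0$, the second component is $r[\beta(\xi)-2\beta(\eta,\xi)]+O(r^2)=r\beta(e)+O(r^2)$.

Thus $\Sigma(0,\cdot)=0$ and $\partial_r\Sigma(0,\cdot)=H$. Now use $\Psi(r\xi)=r\Sigma(r,\xi)$ and apply Taylor's formula in $r$ to $\Sigma$ and $\partial_\xi\Sigma$, enlarging $p_0$ if necessary. $\square$

**Theorem 2.** *Suppose that (E₁) and (H₁) hold, that $c(\phi)\ne0$, and that the operator $\Lambda w=12\beta(\phi,w)/c(\phi)$ on $V$ has spectral radius less than one. Then there is $\sigma>0$ such that (3) converges Q-quadratically to $0$ from every $(u,v)$ with $0<|u|\le\sigma$ and $\|v\|\le\sigma|u|$.*

**Proof.** Put $w=v/u$ and $\Psi(x)=(u_+,v_+)$. For small $u$ and $w$, Lemma 1 gives

$$u_+=u^2\big(c(\phi)/12+O(\|w\|+|u|)\big),\qquad v_+=u^2\big(\beta(\phi,w)+O(\|w\|^2+|u|)\big).$$

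Therefore $w_+=\Lambda w+O(\|w\|^2+|u|)$. Choose an equivalent norm on $V$ with $\|\Lambda\|<1$. For small $\rho$, the set $\{\|w\|\le\rho,\ 0<|u|\le\rho^2\}$ is invariant, and $\|\Psi(x)\|\le C\|x\|^2$ on it. $\square$

## 3. Convergence II: Without a Cone

The spectral condition fails for an open set of operators, and we now remove it. Let $V=\mathbb R^d$ with $d\ge1$, and use the Euclidean norm in the coordinates (6). Define

$$W(x)=\|v\|^{1-d}\|x\|^{-2},\qquad d\mu=W\,dx.$$

In polar coordinates $d\mu=(dr/r)\,d\nu$, where $\nu$ has density $\|v\|^{1-d}$ on the unit sphere $\mathbb S$. This density belongs to $L^p$ for some $p>1$, so $\nu$ is finite.

The Jacobian of a map $G$ with respect to $\mu$ is

$$J_G(x)=|\det G'(x)|\,\frac{W(G(x))}{W(x)}.$$

Write $J=J_H$. This function is homogeneous of degree zero. Suppose:

**(H₂)** $\det H'\not\equiv0$ and $\displaystyle\int_{\mathbb S}\big(J(x)\,J(H(x))\big)^{-2/5}\,d\nu(x)<\infty$.

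This condition involves only $q$, $c$ and $\beta$. We first show that it almost always holds.

**Lemma 2.** *Let $t_0,\dots,t_d$ be independent standard Gaussian vectors in finite-dimensional Euclidean spaces. Let $\alpha_i=\langle\ell_i,t_i\rangle$ for fixed unit vectors $\ell_i$. Let $\Delta$ be a nonzero multilinear form, which may depend measurably on $\alpha=(\alpha_0,\dots,\alpha_d)$. Then*

$$\mathbb E\Big(\frac{\|\Delta\|}{|\Delta(t_0,\dots,t_d)|}\Big)^{4/5}\le C(d).$$

**Proof.** A real normal variable $Z$ with $\mathbb EZ^2=1$ has a density on $[-1/2,1/2]$ bounded by an absolute constant. By scaling, every nonzero normal variable satisfies $\mathbb E|Z|^{-4/5}\le C(\mathbb EZ^2)^{-2/5}$.

Condition on $\alpha$. Then $\Delta$ is fixed and the $t_i$ remain independent. For a unit vector $\ell$, the variable $\langle\ell,t_i\rangle$ is conditionally normal with second moment at least $\min(1,\alpha_i^2)$.

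Let $\Delta_i$ be the form obtained by inserting $t_0,\dots,t_{i-1}$ into $\Delta$. Fix its later arguments at unit vectors where its norm is attained. This shows that

$$\|\Delta_{i+1}\|\ge\|\Delta_i\|\,|\langle\ell,t_i\rangle|$$

for a unit vector $\ell$ determined by $\Delta_i$. Integrating successively in $t_d,\dots,t_0$, we find that the conditional expectation is at most $C^{d+1}\prod_i\min(1,|\alpha_i|)^{-4/5}$. This has finite expectation. $\square$

**Proposition 1.** *For every nondegenerate $q$, condition (H₂) holds for almost every pair $(c,\beta)$ with $\beta(\phi)=0$. Consequently, for every prescribed $F'(0)$ of rank $d$, conditions (H₁) and (H₂) hold for almost every pair $(F''(0),F'''(0))$.*

**Proof.** The constants in this proof depend only on $d$ and $q$. Put $t=(t_0,\dots,t_d)=(c,\beta_1,\dots,\beta_d)$, and fix Euclidean norms on these spaces of forms. Let

$$U=\{x:\ uQ(x)\neq0,\ v\ne0\}.$$

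For $x\in U$, the $i$-th component of $H(x)$ is a nonzero linear functional of $t_i$ alone. Hence $\Delta_x(t):=\det H'(x)$ is multilinear in $t$.

*Step 1: a formula for the determinant.* We have $\det(\partial e/\partial x)=\tau/u$, so $e$ is a local coordinate. Let $\widehat Q$ be the matrix of $Q$. The identity $\tau^2=Q(e)$ gives $\nabla_e\tau=\widehat Qe/\tau$. Differentiating (7), we get

$$\Delta_x(t)=\frac1{6u}\det\begin{pmatrix}\zeta^T\\ \beta'(e)\end{pmatrix},\qquad \zeta=\nabla c(e)+\Big(2\tau c(\phi)-\frac{c(e)}{\tau^2}\Big)\widehat Qe. \tag{9}$$

*Step 2: a lower bound for its norm.* Let $x\in U\cap\mathbb S$ and $T=1+|\tau|$. Since $|\tau|\le C\|e\|$ and $x=e+\tau\phi$, we have $\|e\|\asymp T$. We claim that

$$\|\Delta_x\|\ge C^{-1}T^{d+3}\tau^{-2}. \tag{10}$$

It suffices to exhibit a bounded $t$ for which $|\Delta_x(t)|$ is this large. Write $e=(s,v)$, and fix a small $\vartheta>0$.

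Suppose first that $\|v\|<\vartheta\|e\|$. Since $\tau^2=s^2+q(v)$, the number $\omega=s/\tau$ is close to $1$ or $-1$, and $|s|\asymp|\tau|\asymp T$. Take the forms $c(u,v)=u^3$ and $\beta(u,v)=uv$. The determinant on the right of (9) is

$$s^{d-1}\Big[3s^3+\Big(2\tau-\frac{s^3}{\tau^2}\Big)(2s^2-\tau^2)\Big].$$

Using $u=\tau(1+\omega)$, we obtain

$$\Delta_x(t)=-\tfrac13s^{d-1}\tau^2\,(\omega^4-\omega^3-\omega^2-\omega+1).$$

The last factor equals $-1$ at $\omega=1$ and $3$ at $\omega=-1$. This proves (10) in the first case.

Suppose next that $\|v\|\ge\vartheta\|e\|$. Then $T\asymp\|e\|\asymp\|v\|\asymp1$. The functional $\ell(z)=\langle(0,v),z\rangle/\|v\|^2$ has bounded norm, with $\ell(\phi)=0$ and $\ell(e)=1$. Take $c=\ell^3$. Then $\langle\zeta,e\rangle=2$ and $\|\zeta\|\ge\|\widehat Qe\|\tau^{-2}-C$. As $\widehat Q$ is invertible, these two facts imply $\|\zeta\|\ge C^{-1}\tau^{-2}$.

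Let $h_1,\dots,h_d$ be an orthonormal basis of $\zeta^\perp$, and put

$$\beta_i(z)=\ell(z)\langle h_i,z\rangle-\tfrac12\langle h_i,e\rangle\,\ell(z)^2.$$

These forms have bounded norms, vanish at $\phi$, and satisfy $\nabla\beta_i(e)=h_i$. Thus $|\Delta_x(t)|=\|\zeta\|/(6|u|)\ge\|\zeta\|/6$, and (10) follows again.

*Step 3: averaging.* For $x\in U\cap\mathbb S$, the condition $\beta(\phi)=0$ and formula (8) give

$$\|\beta(e)\|\le C\|t\|\,T\|v\|,\qquad \|H(x)\|\le C\|t\|\,T^2/|\tau|.$$

Together with (10) and the definition of $W$, this yields

$$J(x)\ge C^{-1}\|t\|^{-d-1}\,\frac{|\Delta_x(t)|}{\|\Delta_x\|}. \tag{11}$$

By homogeneity, (11) holds at every $x\in U$ where $J$ is defined.

Fix $x\in U$ and let $t$ be standard Gaussian. Then $H(x)$ is a nondegenerate Gaussian vector, so it lies in $U$ almost surely. Its components are fixed multiples of variables $\alpha_i$ of the kind used in Lemma 2. That lemma therefore applies both to $\Delta_x$ and to $\Delta_{H(x)}$. By (11) and the Cauchy–Schwarz inequality,

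$$\mathbb E\Big[\|t\|^{-4(d+1)/5}\big(J(x)J(H(x))\big)^{-2/5}\Big]\le C.$$

The integrand is defined for almost every $(t,x)$, because $\det H'\not\equiv0$ for almost every $t$ by (10). Integration with respect to $\nu$ proves the first assertion.

For the second assertion, fix $\psi F''(0)$ and $F''(0)[\phi,\phi]$. For almost all such data, (H₁) holds and $q$ is nondegenerate. The coordinates (6) can be chosen to depend measurably on these data alone. The remaining entries of $F''(0)$, together with $\psi F'''(0)$, correspond affinely and bijectively to $(\beta,c)$. Fubini's theorem completes the proof. $\square$

Next we pass from $H$ to the actual iteration. Let $\Omega_\delta$ be the cone on which the five functions

$$\frac{|u|}{\|x\|},\qquad\frac{|Q(x)|}{\|x\|^2},\qquad\frac{\|v\|}{\|x\|},\qquad\frac{\|\beta(e)\|}{\|x\|^2},\qquad\frac{|\det H'(x)|}{\|x\|^{d+1}} \tag{12}$$

are all at least $\delta$.

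**Lemma 3.** *Suppose that (E₁) and (H₁) hold. There are $p_1,p_2\ge1$ such that the following assertions hold for $0<\delta\le1/2$.*

(a) *If $x\in\Omega_\delta$ and $\|x'-x\|\le\delta^{p_1}\|x\|$, then*

$$x'\in\Omega_{\delta/2},\qquad J(x')\ge J(x)/2,\qquad \|H'(x)^{-1}H'(x')-I\|\le1/4.$$

(b) *On $\Omega^*_\delta=\{x\in\Omega_\delta:\|x\|\le\delta^{p_2}\}$, the map $\Psi$ is defined, $J_\Psi\ge J/2$, and*

$$\delta^{p_2}\|x\|^2\le\|\Psi(x)\|\le\delta^{-p_2}\|x\|^2,\qquad\|\Psi(x)-H(x)\|\le\delta^{p_1}\|H(x)\|.$$

(c) *Every point has at most $5^{d+1}$ preimages under $\Psi$ in $\Omega^*_\delta$.*

**Proof.** Consider $\Omega_{\delta/2}\cap\{1/2\le\|x\|\le2\}$. On this set, the functions (12), $H$, $H'$, $(H')^{-1}$, $J$, $1/J$ and their first derivatives are bounded by a fixed power of $1/\delta$, because (12) controls all their denominators. The mean value theorem along the segment from $x$ to $x'$, together with homogeneity, gives (a).

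On $\Omega_\delta$ we have

$$\delta\|x\|^2\le\|\beta(e)\|\le\|H(x)\|\le C\delta^{-1}\|x\|^2.$$

By Lemma 1, replacing $H$ by $\Psi$ changes the value, its $V$-component and the determinant by relative amounts at most $\delta^{-C}\|x\|$. This gives (b) for large $p_2$.

For (c), let $x\in\Omega^*_\delta$ and $\Psi(x)=z$. Let $S_x$ be the closed ball of radius $\delta^{p_1}\|x\|$ around $x$. If $p_2$ is large, (a) and Lemma 1 give $\|H'(x)^{-1}\Psi'-I\|\le1/2$ on $S_x$. So $\Psi$ is injective there.

The map $x'\mapsto x'-H'(x)^{-1}(H(x')-z)$ has Lipschitz constant at most $1/4$ on $S_x$. It moves $x$ by at most $\delta^{-C}\|x\|^2\le\delta^{p_1}\|x\|/4$. Hence $H=z$ has a nondegenerate solution $\hat x$ with $\|\hat x-x\|\le\delta^{p_1}\|x\|/3$.

If two preimages $x,x'$ with $\|x'\|\le\|x\|$ produce the same $\hat x$, then $x'\in S_x$, and so $x'=x$. Finally, by (7) and (8), the equations $uQ(x)(H(x)-z)=0$ are polynomial of degree at most five. By Bézout's theorem they have at most $5^{d+1}$ nondegenerate solutions. $\square$

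We can now prove the main result.

**Theorem 3.** *Let $B_1=B_2=\mathbb R^{d+1}$ with $d\ge1$. Suppose that (E₁), (H₁) and (H₂) hold, and let $0<\varepsilon<1$. There are $\kappa,r_0>0$ with the following property. For $0<r\le r_0$, the ball $\|x_0\|<r$ contains a set of relative Lebesgue measure at most $r^\kappa$ outside which the iterates (3) are well defined and, for every $n\ge0$,*

$$\|x_n\|\le\|x_0\|^{(1-\varepsilon)2^n},\qquad \|x_{n+1}\|=\|x_n\|^{2+\varepsilon_n}\quad\text{with}\quad|\varepsilon_n|\le\varepsilon\Big(\frac{39}{40}\Big)^n. \tag{13}$$

**Proof.** *Step 1: good directions.* Since $\det H'\not\equiv0$, the image of $H$ contains an open set. Therefore the squares of the functions (12), and their compositions with $H$, are nonzero quotients of homogeneous polynomials.

For a nonconstant homogeneous polynomial $P$, the set $\{|P|\le\delta\}\subset\mathbb S$ has surface measure at most $C\delta^{1/\deg P}$. This follows by homogeneity from the same estimate on a ball [14]. By Hölder's inequality, the directions where $x\notin\Omega_\delta$ or $H(x)\notin\Omega_{2\delta}$ have $\nu$-measure at most $C\delta^{\kappa_0}$, for some $\kappa_0>0$.

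Fix $p_3\ge2/\kappa_0$. For large $K$ put $\delta=K^{-p_3}$ and

$$\Gamma_K=\big\{x\in\Omega_\delta:\ H(x)\in\Omega_{2\delta},\ \ J(x)J(H(x))\ge K^{-11/4}\big\}.$$

By (H₂) and Chebyshev's inequality,

$$\nu(\mathbb S\setminus\Gamma_K)\le CK^{-11/10}. \tag{14}$$

Let $x\in\Gamma_K$ and $\|x\|\le\delta^{p_2}$. Lemma 3(b), and Lemma 3(a) applied at $H(x)$, show that $\Psi(x)\in\Omega_\delta^*$ and $J(\Psi(x))\ge J(H(x))/2$. Consequently, on the set of these $x$,

$$\Psi\circ\Psi\ \text{ is at most $25^{d+1}$-to-one},\qquad J_{\Psi\circ\Psi}\ge\tfrac18K^{-11/4}. \tag{15}$$

*Step 2: the errors along good orbits.* For small $r$ put

$$L=\log\frac1r,\qquad\gamma=\frac{\varepsilon}{40p_2p_3},\qquad K_j=\exp\big(\gamma L\,(19/5)^j\big),\qquad\delta_j=K_j^{-p_3}.$$

Define

$$Z_0=\{r/2\le\|x_0\|<r\},\qquad Z_{j+1}=\{x_0\in Z_j:\ x_{2j}\in\Gamma_{K_j}\},$$

and write $L_n=\log(1/\|x_n\|)$. We show by induction that, on $Z_j$, the points $x_0,\dots,x_{2j}$ are defined and

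$$|L_{n+1}-2L_n|\le\frac{\varepsilon L}{40}\Big(\frac{39}{20}\Big)^n\qquad(n<2j). \tag{16}$$

There is nothing to prove for $j=0$. Assume (16) for $j$. Dividing by $2^{n+1}$ and summing gives

$$|2^{-n}L_n-L_0|\le\varepsilon L/2,\qquad 2^{n-1}L\le L_n\le2^{n+1}L\qquad(n\le2j). \tag{17}$$

In particular, $L_{2j}\ge4^jL/2\ge p_2\log(1/\delta_j)$, so $\|x_{2j}\|\le\delta_j^{p_2}$.

If $x_0\in Z_{j+1}$, Step 1 places both $x_{2j}$ and $x_{2j+1}$ in $\Omega^*_{\delta_j}$. For $n=2j$ and $n=2j+1$, Lemma 3(b) bounds the left side of (16) by

$$p_2\log\frac1{\delta_j}=\frac{\varepsilon L}{40}\Big(\frac{19}5\Big)^j.$$

Since $19/5<(39/20)^2$, the induction is complete. As $L_0\ge L$, the estimates (16) and (17) imply (13) on $\bigcap_jZ_j$.

*Step 3: the discarded starting points.* Let $\mu_j$ be the image of $\mu|_{Z_j}$ under $x_0\mapsto x_{2j}$. We claim that $\mu_j\le K_j\mu$. This is clear for $j=0$. The measure $\mu_{j+1}$ is the image of $\mu_j|_{\Gamma_{K_j}}$ under $\Psi\circ\Psi$. By (15) and the change of variables formula,

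$$\mu_{j+1}\le8\cdot25^{d+1}K_j^{15/4}\mu\le K_j^{19/5}\mu=K_{j+1}\mu,$$

provided that $r$ is so small that $K_0^{1/20}\ge8\cdot25^{d+1}$.

By (17), $\mu_j$ is supported in a shell of logarithmic width at most $2\cdot4^jL$. Thus (14) gives

$$\mu(Z_j\setminus Z_{j+1})\le CL\,4^jK_j^{-1/10}.$$

For small $r$, each of these bounds is at most half the preceding one. Their sum is therefore at most $CLr^{\gamma/10}\le r^{\gamma/20}$.

Since $W\ge r^{-d-1}$ on $Z_0$, the discarded part of $Z_0$ has Lebesgue measure at most $r^{d+1+\gamma/20}$. Summing over the shells of radii $r,r/2,r/4,\dots$ proves the theorem with $\kappa=\gamma/40$. $\square$

**Remark 2.** Changing the norm changes each $L_n$ by a bounded amount. By (16) and (17), Theorem 3 therefore holds in any norm, after decreasing $r_0$ and $\kappa$.

## 4. Examples and Calculations

**Example 1.** This example shows that Theorem 3 applies where Theorem 2 does not, and that (13) cannot be replaced by a Q-quadratic bound. Let

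$$F(u,v)=\big(\tfrac12(u^2+v^2)+\tfrac16u^3,\ v-uv\big).$$

With $w=v/u$, formula (7) becomes

$$H(x)=u^2\Big(\frac{1+3w^4}{12(1+w^2)},\ \frac{w(1-w^2)}2\Big).$$

The induced map of directions is

$$R(w)=\frac{6w(1-w^4)}{1+3w^4}.$$

Here $\Lambda=R'(0)=6$, so the null direction is repelling.

For $d=1$, the function $J$ is twice the absolute derivative of the direction map in the angular coordinate. On the real projective line, the critical points of $R$ are the two simple roots $\pm w_c$ of $1-14w^4-3w^8$. Since $w_c^4<1/14$, we have $|R(w_c)|>|w_c|$, so neither critical point is mapped to a critical point. All zeros of the derivative of $R\circ R$ are therefore simple, and (H₂) holds.

Now take $2\le|w_0|\le3$ and $\|x_0\|$ small. For $|w|\ge2$ we have $1.8|w|\le|R(w)|\le2|w|$. The two components of $H(x)$ have sizes comparable to $\|x\|^2$ and $|w|\|x\|^2$.

Put $\rho_n=|w_n|^{p_0}\|x_n\|$. If $\rho_n$ is small, Lemma 1 with $\delta=1/(2|w_n|)$ gives

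$$1.5|w_n|\le|w_{n+1}|\le3|w_n|,\qquad\|x_{n+1}\|\asymp|w_n|\|x_n\|^2,\qquad\rho_{n+1}\le C\rho_n^2.$$

These relations persist by induction. Thus, from a set of positive density, $x_n\to0$ while $\|x_{n+1}\|/\|x_n\|^2\to\infty$. The iterates approach the solution tangentially to the curve $\det F'=0$.

**Example 2.** This example shows that (H₂) cannot be omitted. Delete the cubic term from Example 1:

$$F(u,v)=\big(\tfrac12(u^2+v^2),\ v-uv\big).$$

Write $F(x)=Mx+\frac12B(x,x)$. The Newton equation is $My_n+B(x_n,y_n)=\frac12B(x_n,x_n)$. The second substep of (3) then becomes

$$M(x_{n+1}+y_n)+B(x_{n+1},y_n)=0.$$

If $F'(x_{n+1})$ is invertible, substitution in the next Newton equation gives $y_{n+1}=(x_{n+1}+y_n)/2$.

For $y_n=(s_n,t_n)$ and $\Theta_n=s_n-s_n^2+t_n^2$, we obtain

$$x_{n+1}=\frac{t_n}{\Theta_n}(t_n,-s_n),\qquad s_{n+1}=\frac12\Big(s_n+\frac{t_n^2}{\Theta_n}\Big),\qquad t_{n+1}=-\frac{t_n(s_n^2-t_n^2)}{2\Theta_n}.$$

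In the region $0<2|t_n|\le s_n\le1/2$ we have $s_n/2\le\Theta_n\le s_n$ and $\det F'(x_{n+1})>0$. Moreover,

$$\tfrac12s_n\le s_{n+1}\le\tfrac34s_n,\qquad\tfrac38s_n|t_n|\le|t_{n+1}|\le s_n|t_n|.$$

The region is therefore invariant, $\|x_{n+1}\|\asymp|t_n|$, and $\log(1/\|x_n\|)\asymp n^2$ as $n\to\infty$.

Finally, let $x_0=(u,v)$ be small, with $u>0$ and $1/4\le w=v/u\le1/2$. Then $s_0=u(1+w^2)/2+O(u^2)$ and $t_0=v(s_0-u)/(1-u)$, so $y_0$ lies in the region. On this set of positive density, the convergence is superlinear but has R-order one.

## 5. Concluding Remarks

Among the fixed rules in (2), the right endpoint rule is the only one that keeps order two from most starting points near a generic fold in finite dimensions. The reason is that it solves the quadratic model $F_0$ of the fold exactly. All other rules, including the midpoint rule, are linear from most nearby starting points.

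Theorem 3 is restricted to finite dimensions and a one-dimensional null space, and its exceptional set of starting points is shown to be small rather than null. For larger null spaces, and for folds in Banach space without the spectral condition, we have obtained R-quadratic convergence only with the moving node of Remark 1(b). Whether the unmodified method (3) typically has order two in those settings remains open.
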